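# Successive averages for the nested monotone multimodal traffic equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wynter (2001) gave a convergent algorithm for two traffic classes whose costs are differentiable, strongly nested monotone, and symmetric within the first class. Each of its iterations solves a single-class equilibrium problem exactly. We show that one all-or-nothing loading per class and per iteration suffices, for any number $K$ of classes, provided that the classes are averaged on different time scales. On polytopes, convergence to the equilibrium set needs only continuous costs, monotone reduced operators, and unique reactions of the first $K-1$ classes. For Lipschitz, strongly nested monotone costs, explicit steps give an error $O(k^{-\rho^*}\log^2k)$ after $k$ iterations. The constant is independent of the dimension, and $\rho^*$ is given in closed form. In the worst case over all dimensions, no choice of one step size per class and per iteration, even an adaptive one, achieves a larger exponent.

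**Key-words:** multiclass traffic assignment, nested monotonicity, successive averages, lower bounds

## 1 Introduction

When several classes of vehicles share a network, their effects on one another are rarely symmetric. The equilibrium conditions then form a variational inequality whose operator is usually not monotone. Wynter (2001), and later Marcotte and Wynter (2004), observed that this operator may still be *strongly nested monotone* in the sense of Cohen and Chaplais (1988). This means that each class has strongly monotone costs once the preceding classes have reacted to it.

Theorem 5.13 of Wynter (2001) establishes the convergence of a mixed descent method under this property. It concerns two classes, continuously differentiable costs, and a symmetric first class. The method uses exact equilibria of the first class, a projection, and an exact line search on an implicit gap function. No rate is given.

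Other algorithms for nested monotone problems are known. Cohen and Chaplais (1988) use the auxiliary problem principle. Shen and Chen (2022) and Zeng and Doan (2024) obtain rates for stochastic approximation with several levels, for systems of equations with Lipschitz operators and strongly monotone inner levels.

The simplest traffic assignment codes, however, only load the demand on shortest paths and average the result with the current flow. With predetermined steps, this is the method of successive averages. It has been studied for *monotone* operators by Hammond (1984) and by Mounce and Carey (2015). Hough (2026) proves convergence for monotone $C^1$ operators, and Harks (2026) gives rates on polytopes. The preprint [HD] reports, from a companion paper that we have not seen, that the worst-case error for one strongly monotone operator is a power of $k$ determined by the condition number. We claim no novelty for a single class. Our subject is the non-monotone problem with $K\ge2$ classes, for which we prove three results.

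- **Convergence (Theorem 5.1).** On polytopes, successive averages with separated time scales converge to the equilibrium set when the costs are continuous, the reduced operators are monotone, and the first $K-1$ reactions are unique.
- **Rate (Theorem 5.2).** For Lipschitz, strongly nested monotone costs on compact convex sets, which includes Wynter's setting, steps $(k+1)^{-a_i}$ with any $0<a_1<\dots<a_K\le1$ give a polynomial rate independent of the dimension.
- **Optimality (Theorem 6.3).** The best of these rates cannot be improved in the exponent, uniformly in the dimension, by any rule for choosing the class step sizes.

To state the exponent, let the reduced operator of class $i$ be $\mu_i$-strongly monotone and $L_i$-Lipschitz, with $\mu_i<L_i$. Then

$$\alpha_i=\frac2\pi\arcsin\frac{\mu_i}{L_i},\qquad P_i=\prod_{j\le i}\frac{\alpha_j}{2},\qquad S=\sum_{i=0}^{K-1}P_i,\qquad \rho^*=\frac{P_K}{S},\tag{1}$$

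where $P_0=1$. For two classes, $\rho^*=\alpha_1\alpha_2/(4+2\alpha_1)$. The lower bound concerns methods that move toward loadings computed at the current costs. It does not apply to methods that use projections or modified costs.

Section 2 shows that a common step size for all classes can fail. Section 3 gives the assumptions, and Section 4 studies one class that follows a moving target with inexact costs. The algorithm is analyzed in Section 5, and the worst-case networks are built in Section 6. Section 7 concludes.

## 2 Difficulties with a common step size

The flow $x_i$ of class $i$ lies in a nonempty compact convex subset $X_i$ of a finite-dimensional inner product space. Its cost $t_i(x)$ is a linear form on that space, identified with a vector through the inner product. We put $X=\prod_iX_i$ and $\|x\|^2=\sum_i\|x_i\|^2$. An equilibrium is a point $x\in X$ such that

$$\langle t_i(x),s-x_i\rangle\ge0\qquad\forall s\in X_i,\quad i=1,\dots,K.\tag{2}$$

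**Definition 2.1 [Convex combinations method]** A run of a convex combinations method is a sequence $x^1,x^2,\dots$ in $X$ with

$$s_i^k\in\arg\min_{s\in X_i}\langle t_i(x^k),s\rangle,\qquad x_i^{k+1}=(1-\gamma_i^k)x_i^k+\gamma_i^ks_i^k,\qquad \gamma_i^k\in[0,1].\tag{3}$$

On a network, $s_i^k$ is a shortest path loading. The steps may come from a line search or from any other rule. Zero steps are allowed, so the family contains Gauss–Seidel diagonalization with warm-started Frank–Wolfe subproblems.

Consider two classes on two arcs, described by their flow imbalances $x_1,x_2\in[-1,1]$. Let $r(x_2)$ be the projection of $2x_2$ on $[-1,1]$, and let

$$t_1=x_1-r(x_2),\qquad t_2=x_2+x_1-r(x_2).$$

The reaction of class 1 is $r(x_2)$, after which the cost of class 2 is $x_2$. The problem is therefore strongly nested monotone, and its only equilibrium is $0$.

Suppose that both classes use the same step $\gamma^k>0$ and all-or-nothing loadings $s_i=\pm1$. In the strip $|x_2|\le1/2$ we have $t=(x_1-2x_2,\ x_1-x_2)$. Put $V=|t_1|+2|t_2|$. If $x^k$ and $x^{k+1}$ lie in the strip, then

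$$V(x^{k+1})\ge-s_1t_1(x^{k+1})-2s_2t_2(x^{k+1})=(1-\gamma^k)V(x^k)+\gamma^k.$$

If the run converged to $0$, then $V(x^k)$ would eventually be positive and nondecreasing while tending to zero. So no sequence of common positive steps gives convergence to the equilibrium.

## 3 Two forms of nested monotonicity

We write $x_{>i}=(x_{i+1},\dots,x_K)$, and similarly for the other inequalities.

**Definition 3.1 [Reduced operators and reactions]** Let $R_0$ be the empty vector. Recursively, put

$$F_i(x_i;x_{>i})=t_i\big(R_{i-1}(x_{\ge i}),x_{\ge i}\big).$$

If the variational inequality for $F_i(\cdot\,;y)$ on $X_i$ has a unique solution $r_i(y)$ for each $y\in X_{>i}$, put $R_i(y)=\big(R_{i-1}(r_i(y),y),\,r_i(y)\big)$.

**Assumption 3.2** Each $X_i$ is a polytope and $t$ is continuous. Each $F_i(\cdot\,;y)$ is monotone, and for $i<K$ its variational inequality has a unique solution.

**Assumption 3.3** Each $X_i$ has diameter at most $D$. The operator $t$ is $M$-Lipschitz and bounded in norm by $M$ on $X$. Each $F_i(\cdot\,;y)$ is $\mu_i$-strongly monotone and $L_i$-Lipschitz, with $0<\mu_i<L_i$.

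The existence of the $L_i$ follows from the other conditions, as the next proof shows. Thus Assumption 3.3 asks only for Lipschitz costs and strong nested monotonicity.

**Lemma 3.4** Under either assumption, all $F_i$ are continuous. For $i<K$, the map $R_i$ is continuous, and $x$ satisfies the first $i$ inequalities of (2) if and only if $x_{\le i}=R_i(x_{>i})$.

Under Assumption 3.3 this also holds for $i=K$, so there is a unique equilibrium $x^*$. Moreover, $F_i$, $r_i$ and $R_i$ are Lipschitz, and with $d_i(x)=\|x_i-r_i(x_{>i})\|$,

$$\|x_{\le i}-R_i(x_{>i})\|\le C\sum_{l\le i}d_l(x).\tag{4}$$

These constants depend only on $K$, $M$ and the $\mu_l$.

*Proof:* We use induction on $i$. If $R_{i-1}$ is continuous, so is $F_i$. Then $r_i$ has a closed graph and values in a compact set, so $r_i$ and $R_i$ are continuous. The characterization of $R_i$ follows from its definition.

Under Assumption 3.3, if $R_{i-1}$ is Lipschitz, so is $F_i$. Adding the inequalities satisfied by $r=r_i(y)$ and $r'=r_i(y')$ gives

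$$\mu_i\|r-r'\|\le\|F_i(r';y')-F_i(r';y)\|.$$

Hence $r_i$ and $R_i$ are Lipschitz. Finally, the left side of (4) is at most $\|x_{<i}-R_{i-1}(x_{\ge i})\|+(1+\operatorname{Lip}R_{i-1})\,d_i(x)$. ∎

## 4 Following a moving reaction with inexact costs

In this section we drop the class index. Let $Y$ be compact and convex, of diameter at most $D$. An *averaging path* is a Lipschitz map $x:[0,T]\to Y$ with $\dot x=s-x$ almost everywhere, where $s(\theta)\in Y$. For $u<\theta$ it satisfies

$$x(\theta)=e^{-(\theta-u)}x(u)+(1-e^{-(\theta-u)})\bar s,\tag{5}$$

where $\bar s$ is a weighted average of $s$ over $[u,\theta]$. Given a cost path $p$, the gap is

$$g(\theta)=\max_{z\in Y}\langle p(\theta),x(\theta)-z\rangle\ge0.$$

All paths are extended by their end values outside $[0,T]$.

The gap is the usual Lyapunov function for best response dynamics (Hofbauer and Sandholm 2009). We compare it with its past values through a kernel, in the spirit of the multipliers of Zames and Falb (1968).

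**Lemma 4.1** Let $x$ be an averaging path and $p$ a continuous path with $\langle p,\dot x\rangle\le-g+\varepsilon$ almost everywhere on $[0,T]$. Let $m>0$ be nonincreasing, Lipschitz and integrable on $[0,\infty)$. Put

$$c_m=\int_0^\infty m(\tau)(1-e^{-\tau})\,d\tau,\qquad Q_m=\int_0^T\!\!\int_{-\infty}^\theta m(\theta-u)\langle p(\theta)-p(u),\dot x(\theta)\rangle\,du\,d\theta .$$

Then

$$c_m\int_0^Tg+Q_m\le c_m\,g(0)+\|m\|_1T\varepsilon.$$

*Proof:* The part of $Q_m$ containing $p(\theta)$ is at most $\|m\|_1(T\varepsilon-\int_0^Tg)$.

For the other part, fix $u\le T$. Put $u_+=\max(u,0)$ and $f(\theta)=\langle p(u),x(u_+)-x(\theta)\rangle$. Then $f(u_+)=0$, and (5) gives $f(\theta)\le(1-e^{-(\theta-u_+)})g(u_+)$ for $\theta\ge u_+$. Since $m\ge0$ and $m'\le0$, two integrations by parts give

$$\begin{aligned}\int_{u_+}^Tm(\theta-u)f'(\theta)\,d\theta&=m(T-u)f(T)-\int_{u_+}^Tm'(\theta-u)f(\theta)\,d\theta\\&\le g(u_+)\int_{u_+}^Tm(\theta-u)e^{-(\theta-u_+)}\,d\theta.\end{aligned}$$

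For $u\ge0$, the right side is at most $(\|m\|_1-c_m)g(u)$. Its integral over $u<0$ is at most $c_mg(0)$. Adding the three contributions proves the claim. ∎

**Lemma 4.2** Let $F(x;y)$ be $\mu$-strongly monotone and $L$-Lipschitz in $x$, and $\Lambda$-Lipschitz in $y$, where $\mu=L\sin(\alpha\pi/2)$ and $0<\alpha<1$. Let $x$ be an averaging path, let $y$ be a Lipschitz path with $\|\dot y\|\le\delta\le C_0$, and put $p=F(x;y)$. Suppose that $\langle p,\dot x\rangle\le-g+C_0h$ almost everywhere on $[0,T]$, with $0<h\le1$. Then, for $0<\nu\le\alpha/2$,

$$\int_0^Tg+c\,\nu\max_{[0,T]}\|x-x(0)\|^2\le g(0)+C\Big(h^{\alpha-\nu}+\frac{\delta^2}{\nu}\Big).$$

The constants $c,C>0$ depend only on $\mu,L,\Lambda,D,T,C_0$.

*Proof:* Put $\beta=\alpha-\nu\in[\alpha/2,\alpha)$. All constants below are uniform over this range. Let $\hat v$ and $\hat q$ be the Fourier transforms of $\dot x$ and $\dot p$. Define

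$$[p,x]=\frac1{2\pi}\operatorname{Re}\int|\omega|^{-\beta}\langle\hat q,\hat v\rangle\,d\omega,\qquad[x]^2=[x,x],$$

and use the same notation for other paths. Splitting the integral at $|\omega|=1$ gives $[y]\le C\delta$. The transform of the indicator of $[0,\theta]$ is bounded by $\min(T,2/|\omega|)$. Hence Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\max_{[0,T]}\|x-x(0)\|\le C[x].\tag{6}$$

Write $\Delta x=x(\theta)-x(\theta-\tau)$. The integral $\int_0^\infty\tau^{\beta-3}|1-e^{-\mathrm i\omega\tau}|^2d\tau$ is a positive multiple of $|\omega|^{2-\beta}$. So, for some $A_\beta>0$,

$$[p,x]=A_\beta\int_0^\infty\tau^{\beta-3}\int_{\mathbb R}\langle\Delta p,\Delta x\rangle\,d\theta\,d\tau .$$

The hypotheses on $F$ give

$$\langle\Delta p,\Delta x\rangle\ge\mu\|\Delta x\|^2-\Lambda\|\Delta x\|\|\Delta y\|,\qquad\|\Delta p-\mu\Delta x\|\le\sqrt{L^2-\mu^2}\,\|\Delta x\|+\Lambda\|\Delta y\|.$$

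Consequently,

$$[p,x]\ge\mu[x]^2-\Lambda[x][y],\qquad[p-\mu x]\le\sqrt{L^2-\mu^2}\,[x]+\Lambda[y].\tag{7}$$

Let $Q$ be the quantity $Q_m$ for the kernel $\tau^{\beta-2}$. With $c_\beta=\Gamma(\beta)/(1-\beta)$, we have $\int_0^\infty\tau^{\beta-2}(1-e^{-\mathrm i\omega\tau})d\tau=c_\beta(\mathrm i\omega)^{1-\beta}$. Therefore

$$Q=\frac{c_\beta}{2\pi}\operatorname{Re}\int(\mathrm i\omega)^{-\beta}\langle\hat q,\hat v\rangle\,d\omega.$$

Fubini's theorem applies because $[x]$ and $[p]$ are finite. Put $\psi=\beta\pi/2$, so that $(\mathrm i\omega)^{-\beta}=|\omega|^{-\beta}(\cos\psi-\mathrm i\operatorname{sgn}\omega\,\sin\psi)$. The imaginary part of $\langle\hat q,\hat v\rangle$ is unchanged when $\hat q$ is replaced by $\hat q-\mu\hat v$. By (7),

$$Q/c_\beta\ge\cos\psi\,[p,x]-\sin\psi\,[p-\mu x][x]\ge L\sin(\nu\pi/2)[x]^2-2\Lambda[x][y].$$

It follows that $Q\ge c\nu[x]^2-C\delta^2/\nu$.

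Now apply Lemma 4.1 with $m(\tau)=\max(\tau,h)^{\beta-2}$. We have $c\le c_m\le C$ and $\|m\|_1\le Ch^{\beta-1}$. Since $\dot x$ and $\dot p$ are bounded by $C$,

$$|Q_m-Q|\le C\int_0^h\tau^{\beta-1}d\tau\le Ch^\beta.$$

Dividing by $c_m$ and using (6) completes the proof. ∎

## 5 An averaging algorithm for any number of classes

**Nested averaging method**

1. Choose $x^1\in X$ and steps $\gamma_i^k\in(0,1)$ such that
$$\gamma_1^k\to0,\qquad\gamma_{i+1}^k/\gamma_i^k\to0\quad(i<K),\qquad\sum_k\gamma_K^k=\infty.$$
Set $k=1$.
2. Evaluate $t(x^k)$ and compute a least-cost loading $s_i^k$ for each class. Ties may be broken arbitrarily.
3. Update all classes by (3), increase $k$ by one, and return to step 2.

Separating time scales is a classical idea (Borkar 1997), as is passing to limits of interpolated paths (Benaïm, Hofbauer and Sorin 2005).

We use a separate clock for each class. Fix $i$, and put $\theta_1=0$ and $\theta_{k+1}=\theta_k-\log(1-\gamma_i^k)$. Then $\theta_k\to\infty$. For $\theta\in[\theta_k,\theta_{k+1})$, put $k(\theta)=k$ and

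$$x(\theta)=s_i^k+e^{-(\theta-\theta_k)}(x_i^k-s_i^k).$$

This is an averaging path through the points $x_i^k$. Let $y(\theta)$ interpolate the points $x_{>i}^k$ linearly. Let $p=F_i(x;y)$, and let $g$ be the corresponding gap. Since $\theta_{k+1}-\theta_k\ge\gamma_i^k$,

$$\|\dot y(\theta)\|\le\operatorname{diam}(X)\max_{l>i}\gamma_l^k/\gamma_i^k,\qquad k=k(\theta).\tag{8}$$

For $i=K$ the variable $y$ is absent.

**Theorem 5.1** Under Assumption 3.2, the distance from $x^k$ to the set of equilibria tends to zero. If the equilibrium is unique, the entire sequence converges to it.

*Proof:* We show by induction on $i$ that every cluster point satisfies the first $i$ inequalities of (2). Suppose that this holds for $i-1$. By Lemma 3.4, compactness and uniform continuity,

$$\|p(\theta)-t_i(x^{k(\theta)})\|\to0.\tag{9}$$

Also, $t_i=F_i$ at every cluster point. It therefore suffices to prove that $g(\theta)\to0$.

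Fix $T>0$, and take $\xi_n\to\infty$ with $g(\xi_n+T)\to\limsup g$. By the Arzelà–Ascoli theorem and (8), we may assume that the shifted paths $x(\xi_n+\cdot)$ and $y(\xi_n+\cdot)$ converge uniformly on $[0,T]$ to a path $\bar x$ and a constant $\bar y$. Let $\bar p=F_i(\bar x;\bar y)$, with gap $\bar g$.

Fix $b\in(0,T]$, and let $\Phi$ be the face of $X_i$ that minimizes $\bar p(b)$. Since $X_i$ is a polytope, every cost close enough to $\bar p(b)$ has all its minimizers in $\Phi$. Let $a<b$ be close enough to $b$. By (9), for large $n$ all loadings used on $[\xi_n+a,\xi_n+b]$ lie in $\Phi$. Passing to the limit in (5) gives $\bar s\in\Phi$ with

$$\bar x(b)-\bar s=e^{-(b-a)}(\bar x(a)-\bar s).$$

In particular, $\bar x(a)-\bar s$ is a positive multiple of $\bar x(a)-\bar x(b)$. By monotonicity,

$$e^{b-a}\bar g(b)=\langle\bar p(b),\bar x(a)-\bar s\rangle\le\langle\bar p(a),\bar x(a)-\bar s\rangle\le\bar g(a).$$

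Thus no $b>0$ is the smallest maximizer of the continuous function $e^\theta\bar g(\theta)$ on $[0,T]$. Hence

$$\limsup g=\bar g(T)\le e^{-T}\bar g(0)\le e^{-T}\sup g.$$

Since $g$ is bounded and $T$ is arbitrary, $g\to0$. ∎

**Theorem 5.2** Let Assumption 3.3 hold, and let $\gamma_i^k=(k+1)^{-a_i}$ with $0<a_1<\dots<a_K\le1$. Define

$$\rho_0=a_1,\qquad\rho_i=\min\Big\{\frac{\alpha_i\rho_{i-1}}2,\ a_{i+1}-a_i\Big\}\quad(1\le i<K),\qquad\rho_K=\frac{\alpha_K\rho_{K-1}}2.$$

Then, for all $k\ge1$,

$$\|x^k-x^*\|\le C\,k^{-\rho_K}(1+\log k)^2.$$

The constant depends only on $K,M,D$ and the $\mu_i,L_i,a_i$. For the choice $a_i=(P_0+\dots+P_{i-1})/S$, one has $\rho_K=\rho^*$.

*Proof:* The $\rho_i$ are positive and decreasing, and $\rho_i\le\alpha_i/2$ for $i\ge1$. Fix $0<\nu\le\rho_K$. We prove by induction on $i$, with constants independent of $\nu$, that

$$d_i(x^k)\le C\nu^{-2}k^{-(\rho_i-\nu)}.\tag{10}$$

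Use the clock of class $i$, and write $\alpha=\alpha_i$. For $k=k(\theta)$, Lemma 3.4 and the induction hypothesis give

$$\|p(\theta)-t_i(x^k)\|\le C\Big(\gamma_i^k+\sum_{l<i}d_l(x^k)\Big)\le Ch_k,\qquad h_k=\min\{1,\nu^{-2}k^{-(\rho_{i-1}-\nu)}\}.$$

As $s_i^k$ minimizes $t_i(x^k)$, it follows that $\langle p,\dot x\rangle\le-g+Ch_k$. By (8), $\|\dot y\|\le Ck^{-\rho_i}$. Both bounds are nonincreasing in $k$.

Put $T=2/(1-\alpha)$ and $\Omega(\theta)=\nu^{-2}k(\theta)^{-2(\rho_i-\nu)}$. Since $(\alpha-\nu)(\rho_{i-1}-\nu)\ge2(\rho_i-\nu)$, Lemma 4.2 gives, for every $\xi\ge0$,

$$\int_\xi^{\xi+T}g+c\nu\max_{[\xi,\xi+T]}\|x-x(\xi)\|^2\le g(\xi)+C\Omega(\xi).\tag{11}$$

Because $a_i\le1$, we have $\theta_{k+1}-\theta_k\ge\log((k+1)/k)$. So $k(\theta)\le2e^{\theta-\xi}k(\xi)$ for $\xi\le\theta$, and

$$\Omega(\xi)\le2e^{\alpha(\theta-\xi)}\Omega(\theta).\tag{12}$$

Let $U(\xi)=\int_0^T(1-\tau/T)g(\xi+\tau)\,d\tau$. By (11),

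$$U'(\xi)=-g(\xi)+\frac1T\int_\xi^{\xi+T}g\le-\frac{1+\alpha}2U(\xi)+C\Omega(\xi).$$

We have $U(0)\le C\Omega(0)$ and $(1+\alpha)/2>\alpha$. Gronwall's inequality and (12) therefore give $U\le C\Omega$.

Let $\theta=\theta_k\ge T$. The bound on $U(\theta-T)$ provides $\xi\in[\theta-T,\theta-T/2]$ with $g(\xi)\le C\Omega(\theta)$. By (11), strong monotonicity, and the bound on $\dot y$, respectively,

$$\begin{aligned}\|x(\theta)-x(\xi)\|^2&\le C\Omega(\theta)/\nu,\\ \mu_i\|x(\xi)-r_i(y(\xi))\|^2&\le g(\xi)\le C\Omega(\theta),\\ \|r_i(y(\xi))-r_i(y(\theta))\|^2&\le C\Omega(\theta).\end{aligned}$$

The triangle inequality gives (10). If $\theta_k<T$, then $k\le e^T$ and (10) is immediate.

For a given $k$, take $\nu=\rho_K/(1+\log k)$ in (10) and apply (4). This proves the bound. For the stated choice of the $a_i$, we have $a_{i+1}-a_i=P_i/S$, and induction gives $\rho_i=P_i/S$. ∎

**Remark 5.3** The choice $a_i=i/K$ gives a polynomial rate with no knowledge of the problem. For two classes, the exponent $\rho^*$ is obtained with steps $(k+1)^{-2/(2+\alpha_1)}$ for the first class and $1/(k+1)$ for the second.

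## 6 Networks on which no step rule does better

We now build networks on which the classes delay one another. A class can open a new arc only when the error of the preceding class is small relative to the flow on its own last arc. Loading that arc, however, forces the preceding class to reroute half of its demand. The costs are Lipschitz but are not separable by arc.

Let $\Sigma=\{u\in\mathbb R^n_+:\sum_lu_l\le1\}$. This is the set of unit flows on $n$ parallel arcs and a bypass. All costs are measured relative to the bypass, whose cost is thus zero. We write $|\cdot|$ for the standard Euclidean norm.

For $0<\alpha<1$, expand $(1-\zeta)^{\alpha-1}=\sum_{j\ge0}\kappa_j\zeta^j$. With $\hat u(\omega)=\sum_lu_le^{\mathrm il\omega}$, put

$$(B_\alpha u)_l=\sum_{m\ge l}\kappa_{m-l}u_m,\qquad\|u\|_\alpha^2=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{\mathrm i\omega}|^{\alpha-1}|\hat u|^2d\omega.$$

The coefficients $\kappa_j=\prod_{m=1}^j(1-\alpha/m)$ are positive and decreasing, with $\kappa_0=1$.

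**Lemma 6.1**

1. $u\cdot B_\alpha u\ge\sin(\alpha\pi/2)\|u\|_\alpha^2$ and $|v\cdot B_\alpha u|\le\|v\|_\alpha\|u\|_\alpha$.
2. $\|u\|_\alpha\ge|u|/\sqrt2$, and $\|u\|_\alpha\le\alpha^{-1/2}$ on $\Sigma$.
3. Let $q\ge1$ be an integer. If $u\ge0$ has flow at least $1/4$ on at most $6q$ consecutive arcs, then $\|u\|_\alpha\ge\sqrt{1-\alpha}\,q^{-\alpha/2}/14$.

*Proof:* Let $f=(1-e^{\mathrm i\omega})^{\alpha-1}$. Then $v\cdot B_\alpha u=\frac1{2\pi}\int f\,\hat v\,\overline{\hat u}$ and $|\arg f|\le(1-\alpha)\pi/2$. This gives 1. The bounds $1/2\le|f|\le(2|\omega|/\pi)^{\alpha-1}$ give 2.

For $j\ge1$, Bernoulli's inequality gives

$$\kappa_j=\frac{1-\alpha}j\prod_{m=1}^{j-1}\Big(1+\frac{1-\alpha}m\Big)\ge(1-\alpha)j^{-\alpha}.$$

In the situation of 3, we get $\|u\|_\alpha^2\ge u\cdot B_\alpha u\ge\kappa_{6q}/32\ge(1-\alpha)q^{-\alpha}/192$. ∎

For $u\ge0$, let $\bar u_l=\max_{m\ge l}u_m$ and $\bar u_{n+1}=0$. For an interval $I$, let $z_l(u,I)$ be the length of $I\cap[\bar u_{l+1},\bar u_l]$. Put $I_j=[2^{-j},2^{1-j}]$ for $j=1,\dots,n$.

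**Lemma 6.2** We have $0\le z_l(u,I)\le u_l$, and $\sum_lz_l(u,I)$ is at most the length of $I$. If $u_m=0$ for all $m>l$, then $z_l(u,I)$ is the length of $I\cap[0,u_l]$. The maps $(u,h)\mapsto z(u,[0,h])$ and $u\mapsto(z(u,I_j))_{j\le n}$ are 2-Lipschitz in the standard norm.

*Proof:* Only the last claim needs an argument. Both maps are continuous and piecewise affine. Outside finitely many hyperplanes, the nonzero components are the lengths of nonoverlapping intervals. Each endpoint is a variable or a constant, and each variable is an endpoint of at most two of these intervals. The Jacobian thus has at most two nonzero entries, equal to $\pm1$, in each row and column. Its norm is at most 2. ∎

**Theorem 6.3** Fix $K\ge2$ and $0<\mu_i<L_i$. There are $M,D,c>0$, depending only on these data, with the following property. For every $N\ge1$ there are a problem satisfying Assumption 3.3, on products of simplices of total dimension $O(KN^2)$, and a starting point, such that every run of (3) from this point satisfies

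$$\|x^k-x^*\|\ge cN^{-\rho^*},\qquad k=1,\dots,N.$$

This holds for all steps $\gamma_i^k\in[0,1]$ and all ways of breaking ties.

*Proof:*

*Step 1: the problem.* Put $n=N+1$ and $\sigma=1/(4n)$. Define

$$q_1=\lceil N^{1/S}\rceil,\qquad\varepsilon_i=\sqrt{1-\alpha_i}\,q_i^{-\alpha_i/2}/30,\qquad q_{i+1}=\lceil1/\varepsilon_i\rceil.$$

Then $q_i^{\alpha_i/2}\le q_{i+1}\le Cq_i^{\alpha_i/2}$. Hence

$$q_1\cdots q_K\ge N,\qquad\varepsilon_K\ge cN^{-\rho^*}.\tag{13}$$

Each class has a main flow $u_i\in\Sigma$. A class $i<K$ also has $n$ auxiliary origin-destination pairs, with flows $v_{i,j}\in2^{-j}\Sigma$. The norm of class $i$ is given by $\|u_i\|_{\alpha_i}^2+|v_i|^2$, the second term being absent for $i=K$. The diameters are bounded independently of $n$.

Let $b_l=-\eta(n+1-l)$, and let $u_i^*$ solve the variational inequality for $B_{\alpha_i}u+b$ on $\Sigma$. Testing this inequality at $0$ and using Lemma 6.1 shows that $u_i^*\to0$ as $\eta\to0$. Choose $\eta>0$ so small that, for every class,

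$$n\eta<\kappa_n\sigma,\qquad\|u_i^*\|_{\alpha_i}\le\min(\sigma,\varepsilon_i).$$

Put $v_j^*(u)=(z(u,I_j)-\eta\mathbf1)_+$, which lies in $2^{-j}\Sigma$. Define

$$d_0=0,\qquad d_i(x)=\big\|x_i-(u_i^*,v^*(u_{i+1}))\big\|\quad(1\le i<K),\qquad d_K(x)=\|u_K-u_K^*\|_{\alpha_K}.$$

The arc costs of class $i$ are

$$\begin{aligned}&L_i\big(B_{\alpha_i}u_i+b-z(u_i,[0,16\,d_{i-1}(x)])\big)&&\text{for the flow }u_i,\\&\mu_i\big(v_{i,j}-z(u_{i+1},I_j)+\eta\mathbf1\big)&&\text{for the flow }v_{i,j}.\end{aligned}$$

The dual of $\|\cdot\|_\alpha$ is at most $\sqrt2|\cdot|$. By Lemmas 6.1 and 6.2, these costs are therefore bounded and Lipschitz, with a constant $M$ independent of $n$.

We check the nested structure by induction. When the earlier classes are at their reactions, $d_{i-1}=0$ and the discount in the first line vanishes. By Lemma 6.1, $F_i$ is then $\mu_i$-strongly monotone and $L_i$-Lipschitz in $x_i$. Its solution is $(u_i^*,v^*(u_{i+1}))$, or $u_K^*$ if $i=K$. So Assumption 3.3 holds, and the $d_i$ are those of Lemma 3.4.

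We start with every main flow on arc 1 and with $v_i=0$. Fix any run, and consider times $k\le N$.

*Step 2: the main flows move forward.* Let $\ell_i(k)$ be the largest arc that has carried main flow of class $i$ up to time $k$. Let $\varphi_i(k)\le\ell_i(k)$ be the largest $l$ with $\sum_{m\ge l}u_{i,m}^k\ge\sigma$.

Up to the factor $L_i$, arc $\ell_i(k)+1$ costs $b_{\ell_i(k)+1}<0$. This is strictly less than the cost of the bypass and of all later arcs. An arc $l<\varphi_i(k)$ costs at least $\kappa_n\sigma-n\eta>0$, because $z_l\le u_{i,l}$. Every least-cost loading is therefore supported on the arcs from $\varphi_i(k)$ to $\ell_i(k)+1$.

By induction on $k$, the main flow never uses the bypass, $\varphi_i$ is nondecreasing, and $\ell_i$ increases by at most one per step. In particular $\ell_i(k)\le k<n$. Also $\|u_i^k\|_{\alpha_i}\ge(2n)^{-1/2}\ge2\sigma$, so

$$d_i(x^k)\ge\sigma.\tag{14}$$

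Say that class $i$ is *renewed* on $[k,k']$ if $k=1$ or $\prod_{m=k}^{k'-1}(1-\gamma_i^m)\le1/2$. Call the interval *$i$-complete* if, in addition, $d_i(x^{k'})\le\varepsilon_i$.

After a renewal, at least half of $u_i^{k'}$ lies on arcs $l\ge\varphi_i(k)$, and less than $\sigma\le1/4$ lies beyond $\varphi_i(k')$. If the range from $\varphi_i(k)$ to $\varphi_i(k')$ had at most $6q_i$ arcs, Lemma 6.1 would give $\|u_i^{k'}\|_{\alpha_i}>2\varepsilon_i$, and so $d_i(x^{k'})>\varepsilon_i$. Hence

$$\varphi_i(k')-\varphi_i(k)\ge6q_i\quad\text{on every $i$-complete interval.}\tag{15}$$

*Step 3: opening an arc requires a renewal of the preceding class.* Say that step $k$ *opens* arc $\ell+1$ if $\ell_i(k)=\ell$ and $\ell_i(k+1)=\ell+1$. Suppose that this happens for a class $i\ge2$. Comparing the costs of these two arcs gives

$$b_{\ell+1}\le b_\ell+\big(u_{i,\ell}^k-16d_{i-1}(x^k)\big)_+.$$

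Since $b_\ell<b_{\ell+1}$, this and (14) imply

$$u_{i,\ell}^k>16\,d_{i-1}(x^k)\ge4/n.\tag{16}$$

In particular $\varphi_i(k)=\ell$. It follows that, at all times,

$$\ell_i-1\le\varphi_i\le\ell_i\qquad(i\ge2).\tag{17}$$

Suppose further that $\ell\ge2$, and that arc $\ell$ was opened at step $o$. We claim that class $i-1$ is renewed on $[o,k]$.

Choose $j$ with $2^{1-j}\le u_{i,\ell}^k<2^{2-j}$. Then $j\ge1$, and (16) gives $2^j<n$ and $d_{i-1}(x^k)<2^{-j}/4$. Also $\eta\le\sigma<2^{-j}/4$. By Lemma 6.2, $z_\ell(u_i^k,I_j)=2^{-j}$. At time $k$, the auxiliary pair $j$ of class $i-1$ therefore has flow at least

$$2^{-j}-\eta-d_{i-1}(x^k)>2^{-j}/2$$

on its arc $\ell$. Up to time $o$, that arc had positive cost and so received no flow. Its flow at time $k$ is thus at most $2^{-j}\big(1-\prod_{m=o}^{k-1}(1-\gamma_{i-1}^m)\big)$. This proves the claim.

*Step 4: the delays multiply.* We show by induction on $i$ that

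$$\varphi_1(k')-\varphi_1(k)\ge q_1\cdots q_i\quad\text{on every $i$-complete interval }[k,k'].\tag{18}$$

For $i=1$, this follows from (15).

Let $i\ge2$ and $\ell'=\ell_i(k')$. By (15) and (17), $\ell'\ge\ell_i(k)+6q_i-1$. The arcs $\ell'-2q_i,\dots,\ell'$ are therefore opened at steps $o_0<\dots<o_{2q_i}$ in $[k,k'-1]$. Call the period $[o_{m-1},o_m]$ *heavy* if the arc opened at step $o_{m-1}$ has flow greater than $\varepsilon_{i-1}$ at time $o_m$. Otherwise call it *light*.

Over a heavy period, the product of the factors $1-\gamma_i$ is less than $1-\varepsilon_{i-1}$. Suppose that at least $q_i$ periods are heavy. Since $(1-\varepsilon_{i-1})^{q_i}\le e^{-1}$, the interval $[o_0,k']$ is then $i$-complete. But (17) gives $\varphi_i(k')-\varphi_i(o_0)\le2q_i+2<6q_i$, which contradicts (15).

At least $q_i$ periods are therefore light. By Step 3, class $i-1$ is renewed on each of them. By (16), $d_{i-1}\le\varepsilon_{i-1}$ at the end of each. So the light periods are $(i-1)$-complete. They do not overlap and $\varphi_1$ is nondecreasing, so (18) follows from the induction hypothesis.

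Finally, suppose that $d_K(x^k)\le\varepsilon_K$ for some $k\le N$. Then $[1,k]$ is $K$-complete, and (18) gives $N-1\ge q_1\cdots q_K$. This contradicts (13). Hence

$$\|x^k-x^*\|\ge d_K(x^k)>\varepsilon_K\ge cN^{-\rho^*}.\qquad∎$$

**Remark 6.4** The main flows are measured in the inner product norms $\|\cdot\|_{\alpha_i}$. The iteration (3) is invariant under linear changes of coordinates within each class. The theorem therefore also holds with standard Euclidean norms, on linear images of these flow polytopes.

## 7 Conclusions

For nested monotone multimodal problems, exact single-class equilibria, projections and line searches can all be replaced by averaging each class on its own time scale. Symmetry and differentiability are not needed, and the number of classes is arbitrary. On polytopes, convergence to the equilibrium set also holds without Lipschitz continuity or strong monotonicity, as long as the costs are continuous, the reduced operators are monotone, and the inner reactions are unique.

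For Lipschitz, strongly nested monotone costs, the best dimension-independent exponent of a convex combinations method is exactly $\rho^*$, and predetermined steps attain it. By (1), $\rho^*<1/(2^{K+1}-2)$, however well conditioned the reduced operators are. Each additional class thus imposes a loss that no line search can remove.

The networks of Section 6 grow with the number of iterations, and their costs couple different arcs. We leave open the best exponent on a fixed network, and the best exponent when the classes interact only on shared arcs.

## References

- M. Benaïm, J. Hofbauer and S. Sorin (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 328–348.
- V. S. Borkar (1997). Stochastic approximation with two time scales. *Systems Control Lett.* 29, 291–294.
- G. Cohen and F. Chaplais (1988). Nested monotony for variational inequalities over product of spaces and convergence of iterative algorithms. *J. Optim. Theory Appl.* 59, 369–390.
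- J. H. Hammond (1984). *Solving asymmetric variational inequality problems and systems of equations with generalized nonlinear programming algorithms.* PhD thesis, MIT.
- T. Harks (2026). Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.
- [HD] High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics. arXiv:2612.49211.
- J. Hofbauer and W. H. Sandholm (2009). Stable games and their dynamics. *J. Econom. Theory* 144, 1665–1693.
- M. Hough (2026). Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.
- P. Marcotte and L. Wynter (2004). A new look at the multiclass network equilibrium problem. *Transportation Sci.* 38, 282–292.
- R. Mounce and M. Carey (2015). On the convergence of the method of successive averages for calculating equilibrium in traffic networks. *Transportation Sci.* 49, 535–542.
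- H. Shen and T. Chen (2022). A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414.
- L. Wynter (2001). A convergent algorithm for the multimodal traffic equilibrium problem. INRIA Research Report RR-4125.
- G. Zames and P. L. Falb (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 89–108.
- S. Zeng and T. T. Doan (2024). Accelerated multi-time-scale stochastic approximation: optimal complexity and applications in reinforcement learning and multi-agent games. arXiv:2409.07767.
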